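# On a Short Proof of the Feasibility Bound for Limited Randomized Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract: In limited randomized network coding (L-RNC), a node draws one vector of random coefficients and reuses it, permuted, on all its outgoing edges. This paper gives a short, self-contained proof of the Chen–Kishore lower bound on the probability that L-RNC is feasible in an acyclic multicast network, under their field-size condition. One formula, at least as strong as both cases of their bound, follows from two brief inductions. We assume that each receiver can decode for at least one choice of the coefficients. The original statement omits this condition, and we show that it is false without it. Since the condition is also necessary, the bound is proved in every instance in which it is true.**

## I. INTRODUCTION

Randomized network coding (RNC) lets the nodes of a multicast network choose their linear combinations without coordination. Ho *et al.* [2] bounded its probability of success when the random coefficients are independent. Chen and Kishore [1] proposed L-RNC, in which the outgoing edges of a node share their coefficients. Their main result [1, Theorem 3.1] is a corresponding bound for that scheme.

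The proof in [1] follows [2] and has four stages:

1. The decoding determinants are expanded over systems of disjoint paths, by appeal to earlier work.
2. The Schwartz–Zippel recursion is unrolled into an alternating sum.
3. That sum is maximized by solving an integer program.
4. Unequal out-degrees are handled by differentiation and a case distinction on divisibility.

The closest simplification we know is by Geil, Matsumoto and Thomsen [3], who treat independent coefficients. They obtain the path expansion by tracing permutations through an Edmonds matrix. They then count zeros with the footprint bound from Gröbner basis theory and solve the integer program by an exchange argument. Proofs that advance along a flow chosen beforehand, such as that of Guang and Fu [4], need fresh coefficients on each edge and do not apply to general L-RNC.

In this paper, stage 1 is replaced by expanding one row of the decoding determinant itself. Stages 2–4 are replaced by a single observation: a bound of the form $\rho^{\deg P}$ passes directly from the leading coefficient of a polynomial $P$ to $P$. No Edmonds matrix, Gröbner basis, optimization problem or divisibility condition appears. The proof uses only basic properties of determinants, the root bound for polynomials in one variable, and convexity of the exponential function.

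The contribution is this shorter route, and its ingredients have clear precedents. Multiplying one determinant per receiver and bounding the total and individual degrees is the plan of [2]. Our Lemma A.1 uses the leading-coefficient induction of Schwartz [5], which Bishnoi *et al.* [6, Section 3.2] run in multiplicative form to get a sharp bound expressed as a discrete minimum. Its case $m=q-1$ is the familiar estimate $q^{-\deg P/(q-1)}$ for Reed–Muller codes. Our Lemma A.2 is a weak form of the path expansions in [7], [8] and [3, Theorem 11]. Its proof runs the edge-by-edge exchange of Jaggi *et al.* [9] backwards. None of these results is assumed below.

One correction to [1] is unavoidable. Permuting coefficients can make a decoding determinant identically zero even when the min-cut condition holds. We therefore require that each receiver can decode for some choice of coefficients, in the spirit of the solvability hypothesis of [2]. The proof in [1] uses this tacitly.

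Section II sets out the model. Section III states the bound and examines its hypothesis, and Section IV concludes. The full proof is in the Appendix.

## II. SYSTEM MODEL

### A. Encoding, Decoding and Flows

Consider a finite acyclic network with unit-capacity edges, one source and $D\ge1$ receivers. Parallel edges are allowed. As in [1], a broadcast set counts as one edge with several destinations. Symbols lie in a finite field $\mathbb F_q$; in [1], $q=2^u$.

The source sends symbols $x_1,\dots,x_R$ on edges $1,\dots,R$. A source that encodes is treated as an intermediate node fed by $R$ such edges. Write $\ell\to e$ if edge $\ell$ enters the origin of edge $e$, and number the remaining edges so that $\ell\to e$ implies $\ell<e$. The global encoding vectors $\mathbf g_1,\dots,\mathbf g_R$ are the unit vectors of $\mathbb F_q^R$, and

$$
\mathbf g_e=\sum_{\ell\to e} f_{\ell,e}\,\mathbf g_\ell \qquad (e>R). \tag{1}
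$$

Each local coefficient $f_{\ell,e}$ is either a constant or one of the variables $z_1,\dots,z_N$, whose values are independent and uniform in $\mathbb F_q$. A variable may be used on several edges. An edge $e$ is *random* if some $f_{\ell,e}$ is a variable.

A receiver *decodes* if the vectors on its incoming edges have rank $R$. The *feasibility probability* $\mathrm P_f$ is the probability that all receivers decode.

Let $S$ be an $R$-tuple of edges. A *flow to $S$* consists of $R$ edge-disjoint paths whose first edges are $1,\dots,R$ and whose last edges are those of $S$. If all edges of $S$ enter a given receiver, it is a flow to that receiver. We assume the min-cut condition in the form that every receiver has a flow. Let $\eta$ be the largest number of random edges in a flow to any one receiver.

### B. Limited Randomized Network Coding

*Definition 2.1 (L-RNC [1]):* An L-RNC node $i$ with $s_i$ incoming edges and $t_i\le s_i!$ outgoing edges has its own vector of $s_i$ variables. Each outgoing edge takes a different fixed permutation of this vector as its local coefficients.

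Let $\zeta$ be a positive integer such that no variable is used on more than $\zeta$ edges. For L-RNC we take $\zeta=\max_i t_i$, as in [1]. For independent coefficients, the scheme called E-RNC in [1], we take $\zeta=1$.

*Definition 2.2:* A scheme is *nondegenerate* if each receiver decodes for at least one assignment of values to the variables. The assignment may depend on the receiver.

## III. PERFORMANCE ANALYSIS OF L-RNC

### A. The Feasibility Bound

*Theorem 3.1:* If the scheme is nondegenerate and $q>D\zeta$, then

$$
\mathrm P_f\ \ge\ \left(1-\frac{D\zeta}{q}\right)^{\eta/\zeta}. \tag{2}
$$

*Proof:* See the Appendix. ∎

For comparison, the bound stated in [1, Theorem 3.1], also for $q>D\zeta$, is

$$
\mathrm P_{LB}=
\begin{cases}
\left(1-\frac{D\zeta}{q}\right)^{\eta/\zeta}, & \text{if every } t_i \text{ divides } \eta,\\[6pt]
\displaystyle\min_{k\in\{1,\dots,\zeta\}}\left(1-\tfrac{Dk}{q}\right)^{\lceil \eta/k\rceil}, & \text{otherwise.}
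\end{cases} \tag{3}
$$

The first line is the right side of (2). The second is no larger, as its term $k=\zeta$ shows. Thus (2) gives both cases, and it is strictly stronger when $\zeta\nmid\eta$. Counting $\eta$ over the flows to all receivers together would only weaken the bound, so that reading of [1] is also covered.

A degenerate scheme has $\mathrm P_f=0<\mathrm P_{LB}$. Hence, for $q>D\zeta$, *the inequality $\mathrm P_f\ge \mathrm P_{LB}$ holds if and only if the scheme is nondegenerate.*

### B. The Role of Nondegeneracy

The min-cut condition alone does not imply (3).

*Example 1:* Let $R=4$ and $D=1$. The four source edges enter one L-RNC node, which has four edges to the receiver. If the node uses the first four permutations of $(a,b,c,d)$ in lexicographic order, the decoding matrix is

$$
\begin{pmatrix} a&b&c&d\\ a&b&d&c\\ a&c&b&d\\ a&c&d&b\end{pmatrix}.
$$

If $a\neq0$, its kernel contains the nonzero vector $(b+c+d,-a,-a,-a)^{\mathrm T}$. If $a=0$, its first column vanishes. So $\mathrm P_f=0$ over every field. But $\eta=\zeta=4$, and (3) equals $1-4/q$ for $q>4$.

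No other rule for choosing the permutations repairs the general statement. Give the node $24$ outgoing edges, so that it must use every permutation. For each set of four of these edges, forward their symbols to a separate receiver. Every receiver has min-cut $4$, yet one of them always sees the rows above.

In the following common situation, nondegeneracy is automatic.

*Corollary 1:* Let $q>D\zeta$, and let every intermediate node either perform L-RNC or forward its only input. If each receiver has a flow that leaves each L-RNC node at most once, then (2) holds for every choice of the permutations.

*Proof:* Fix a receiver and such a flow. Whenever the flow passes from $\ell$ to $e$ at an L-RNC node, set the variable $f_{\ell,e}$ to $1$ and the other variables of that node to $0$. No node is assigned twice. Each path now delivers its source symbol unchanged, so the receiver decodes. Theorem 3.1 applies. □

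The condition on flows holds if the $R$ paths share no intermediate node. It also holds if every L-RNC node broadcasts, that is, has $t_i=1$.

## IV. CONCLUDING REMARKS

We have proved the feasibility bound of [1], without its rounding or case distinction, for every nondegenerate scheme with $q>D\zeta$. The argument uses only the number of edges that share a variable, so it applies to any pattern of coefficient reuse. At $\zeta=1$ it gives the bound $(1-D/q)^\eta$ of Ho *et al.*

The separate reliability claim [1, Theorem 4.1] is not proved here, and it cannot hold as stated. Take one E-RNC node with five edges from the source and five to a single receiver, and let the source expand three independent symbols into five. The claimed gain is $\frac35\binom53=6$, which would make the outage probability at most $q^{-6+o(1)}$. However, the first column of the $5\times3$ decoding matrix is uniform in $\mathbb F_q^5$ and vanishes with probability $q^{-5}$. See [4, Theorem 15] for general lower bounds of this kind.

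## APPENDIX

### Proof of Theorem 3.1

We begin with the probability that a polynomial takes a nonzero value. Here $\deg$ denotes total degree.

*Lemma A.1:* Let $0<m<q$ and $\rho=(1-m/q)^{1/m}$. If $P\in\mathbb F_q[z_1,\dots,z_N]$ is a nonzero polynomial of degree at most $m$ in each variable, then $\Pr(P\ne0)\ge\rho^{\deg P}$.

*Proof:* The convex function $d\mapsto\rho^d$ agrees with $1-d/q$ at $d=0$ and $d=m$. Hence $\rho^d\le1-d/q$ for $0\le d\le m$.

Induct on $N$, the case $N=0$ being trivial. Let $Qz_N^d$ be the leading term of $P$ as a polynomial in $z_N$, so that $d+\deg Q\le\deg P$. Whenever the values of $z_1,\dots,z_{N-1}$ make $Q$ nonzero, at most $d$ values of $z_N$ make $P$ zero. Since $0<\rho<1$,

$$
\Pr(P\ne0)\ \ge\ \Big(1-\frac dq\Big)\Pr(Q\ne0)\ \ge\ \rho^{d}\rho^{\deg Q}\ \ge\ \rho^{\deg P}. \qquad\square
$$

We next identify the monomials that a decoding determinant can contain. For an $R$-tuple $S$ of edges, let $\Delta_S$ be the determinant with rows $\mathbf g_e$, $e\in S$, viewed as a polynomial in the variables. The *weight* of a flow is the product of $f_{\ell,e}$ over all steps $\ell\to e$ of its paths.

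*Lemma A.2:* Every monomial of $\Delta_S$ is a constant multiple of the weight of a flow to $S$.

*Proof:* Induct on the largest edge $e$ of $S$. We may assume that the edges of $S$ are distinct, since otherwise $\Delta_S=0$. If $e\le R$, then $\Delta_S=\pm1$, and the source edges themselves form a flow of weight $1$.

If $e>R$, let $S_\ell$ be $S$ with $\ell$ in place of $e$. By (1) and linearity in the row $\mathbf g_e$,

$$
\Delta_S=\sum_{\ell\to e} f_{\ell,e}\,\Delta_{S_\ell}.
$$

All edges of $S_\ell$ are smaller than $e$. By induction, each monomial of $\Delta_S$ is therefore a constant multiple of $f_{\ell,e}$ times the weight of a flow to $S_\ell$, for some $\ell$. That flow avoids $e$, because edge numbers increase along paths. Appending $e$ to the path that ends in $\ell$ gives the required flow. □

We can now prove the theorem. By nondegeneracy, each receiver $\beta$ has an $R$-tuple $S_\beta$ of incoming edges such that $\Delta_{S_\beta}$ is a nonzero polynomial. The weight of a flow contains just one coefficient from each of its non-source edges. By Lemma A.2, $\Delta_{S_\beta}$ thus has total degree at most $\eta$, and degree at most $\zeta$ in each variable.

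The product $P=\prod_\beta\Delta_{S_\beta}$ is then a nonzero polynomial of total degree at most $D\eta$, and of degree at most $D\zeta<q$ in each variable. All receivers decode whenever its value is nonzero. Lemma A.1 with $m=D\zeta$ gives

$$
\mathrm P_f\ \ge\ \Pr(P\ne0)\ \ge\ \rho^{D\eta}=\left(1-\frac{D\zeta}{q}\right)^{\eta/\zeta}. \qquad\blacksquare
$$

## REFERENCES

[1] Y. Chen and S. Kishore, "On the tradeoffs of implementing randomized network coding in multicast networks," arXiv:0807.1313, 2008.

[2] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, pp. 4413–4430, 2006.

[3] O. Geil, R. Matsumoto, and C. Thomsen, "On field size and success probability in network coding," arXiv:0806.4510, 2008.

[4] X. Guang and F.-W. Fu, "The failure probability of random linear network coding for networks," arXiv:1302.4147, 2013.

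[5] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, no. 4, pp. 701–717, 1980.

[6] A. Bishnoi, P. L. Clark, A. Potukuchi, and J. R. Schmitt, "On zeros of a polynomial in a finite grid," arXiv:1508.06020, 2015.

[7] B. Lindström, "On the vector representations of induced matroids," *Bull. London Math. Soc.*, vol. 5, pp. 85–90, 1973.

[8] T. Ho, D. R. Karger, M. Médard, and R. Koetter, "Network coding from a network flow perspective," in *Proc. IEEE Int. Symp. Inf. Theory*, 2003, p. 441.

[9] S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. Tolhuizen, "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, vol. 51, no. 6, pp. 1973–1982, 2005.
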